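\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\begin{document}
\title{How Well Can the Standings Choose a Champion?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a league of $N$ ranked teams in which the weaker side wins each game with a fixed probability $0<q<1/2$ and the organizer sees only the win totals of each round. Ben-Naim and Hengartner argued that $k$ preliminary rounds identify the best team in $N^{\gamma_k}$ games, where $\gamma_k=[1-(2/3)^{k+1}]^{-1}$. We prove that, for every $k$, this exponent is optimal among elimination formats in which the surviving teams play equally many games in each round, whatever the pairings and the rule of advancement. More generally, the cheapest such format that produces a champion of rank at most $n\le N/2$ with probability $2/3$ uses $(N/n)^{\gamma_k}$ games, up to a power of $\ln N$ that does not depend on $k$. Here the entrants may be drawn by lot. For a single round with at most $t\le N^2$ games per team, the best attainable rank is $\max\{N/t,(N^2/t)^{1/3}\}$, again up to logarithms. A season of round-robin length can therefore deliver a champion of rank about $N^{1/3}$ instead of $N^{1/2}$.
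\end{abstract}
\maketitle

\section{Introduction}

Selection often rests on unreliable contests. Athletes, job candidates and computer programs are compared in pairs, the results are tallied, and the field is narrowed in stages. Sports leagues are the clearest example, and they usually observe two conventions: decisions are based on the standings, and the teams still in contention play equally often.

Ben-Naim and Hengartner \cite{bh,bhrv} analyzed such leagues under a fixed upset probability. Their scaling argument says that after $t$ games per team against random opponents, the leader among $N$ teams has rank about $N/\sqrt t$. Iterating this estimate, they found that $k$ preliminary rounds and a final select the best team in about $N^{\gamma_k}$ games, with
\begin{equation}\label{gamma}
\gamma_k=\frac{1}{1-(2/3)^{k+1}}.
\end{equation}
They also estimated the rank of the imperfect champion produced by a shorter final. This analysis optimizes the round sizes within one family of formats. An organizer could also choose the pairings, seed them from earlier rounds, and read the whole table instead of promoting its leaders. We determine how much these freedoms are worth.

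Most related work lets the organizer see every individual result. Adaptive designs were explored in \cite{lmz}, and $O(N)$ games are known to suffice \cite{frpu}. In the parallel comparison model \cite{valiant,bmw}, the optimal costs for one and two rounds are of order $N^2$ and $N^{4/3}$ \cite{bmp}, and a bounded number of rounds brings the cost close to linear \cite{bmw,cmm}. Lower bounds from that model therefore cannot reach (\ref{gamma}). There are also optimality results for methods that count wins \cite{sw,aaak}, but they concern the worst case over general matrices of winning probabilities and do not give (\ref{gamma}) for a fixed upset probability.

Our main result covers every elimination format that obeys the two conventions. Let $T_k(N,n)$ be the least number of games with which such a format, using $k$ preliminary rounds, produces a champion of rank at most $n\le N/2$ with probability $2/3$. Then
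\begin{equation}\label{main}
\frac{(N/n)^{\gamma_k}}{(\ln N)^{C}}\le T_k(N,n)\le C\,(N/n)^{\gamma_k}
\end{equation}
for large $N$, where $C$ depends only on the upset probability. At $n=1$, this says that none of the exponents (\ref{gamma}) can be lowered. For imperfect champions, the rank exponents of \cite{bh} can be multiplied by $(2/3)^{k+1}$, by drawing the entrants by lot, and can be reduced no further.

The difficulty is that $N/\sqrt t$ is not a limit on the accuracy of the standings. We construct a single round, with all teams playing the same number of games, at most $t\le N^2$, whose standings identify a team of rank
\begin{equation}\label{nt}
n_t=\max\left\{N/t,\ (N^2/t)^{1/3}\right\}
\end{equation}
up to logarithms, and we prove that this is optimal. Teams located so accurately could serve as yardsticks in later rounds. The proof of (\ref{main}) shows that there are never enough of them.

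\section{League competition}

The teams are strictly ranked. Games are independent, and the weaker team wins with probability $q\in(0,1/2)$. We write $p=1-q$. The ranking is uniformly random. This is equivalent to the worst case, since the organizer can relabel the teams at random. We generate it from independent uniform \emph{positions} $\theta_x\in[0,1)$, a smaller position meaning a stronger team.

A \emph{format} is a sequence of rounds. Before each round, the organizer chooses a schedule, which specifies the number of games $g_{xy}$ between each two teams. After the round, the organizer learns its \emph{standings}, the number of wins of each team in that round, and nothing else. All decisions may be randomized and may depend on all earlier standings.

A format with $k$ preliminary rounds is \emph{balanced} if it has fields $S_0\supseteq S_1\supseteq\dots\supseteq S_{k+1}$ with the following properties. The initial field $S_0$ is any nonempty set of teams. In round $j$ only the teams of $S_{j-1}$ play, all of them the same positive number of games, and then $S_j$ is chosen. Play ceases once a single team is left, and $S_{k+1}$ consists of the champion. The sizes of the fields and the lengths of the rounds may be adaptive. The \emph{cost} is the largest possible total number of games, and $T_k(N,n)$ is the least cost of a balanced format whose champion has rank at most $n$ with probability at least $2/3$.

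Throughout, $N$ is sufficiently large in terms of $q$, and
\[
L=\lceil 20\log_2N\rceil .
\]
The letter $C$ denotes constants that depend only on $q$ and may change from line to line. In the lower bounds we fix the organizer's random choices. We also assume that no team plays more than $N^3$ games in a round, since otherwise the bounds we claim are trivial. We use Hoeffding's inequality in this form: a sum of $t$ independent indicators deviates from its mean by at least $\lambda$ in a given direction with probability at most $e^{-2\lambda^2/t}$.

What do the standings of one round reveal? We assign each pair a weight, so that reversing pairs of small total weight makes no outcome much more likely. The comparison of distributions in part (b) below is the one used in differential privacy \cite{dp}.

\medskip\noindent\textbf{Lemma 1.} \emph{Every schedule determines symmetric weights $0\le a_{xy}\le 2g_{xy}$ with the following properties.}

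\emph{(a) If no team plays more than $t$ games, then for all sets of teams $X,Y$,}
\begin{equation}\label{sparse}
\sum_{x\in X,\,y\in Y}a_{xy}\le b\sqrt{|X||Y|},\qquad b=4L\sqrt{t/q}.
\end{equation}

\emph{(b) If the unordered pairs on which two rankings disagree have total weight at most $1$, then the two laws $P,P'$ of the standings satisfy $P\le LP'+R$, where $R$ is a measure of mass at most $2^{-L}$.}

\medskip\noindent\emph{Proof.} A game can be viewed as a fair coin toss with probability $2q$ and a sure win for the stronger team otherwise. Give each toss one of $L$ colors at random, and let $A_i$ be the set of games of color $i$. Each $A_i$ contains the games independently with probability $\rho=2q/L$.

For a set $A$ of games, let $Z(A)$ be the vector of wins when they are decided by fair tosses. Let $\tau_{xy}(A)$ be the total variation distance between $Z(A)+e_x$ and $Z(A)+e_y$, where $e_x$ is a unit vector. This distance cannot increase when games are added to $A$. Define
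\[
\tau_{xy}=\E\,\tau_{xy}(A_1),\qquad a_{xy}=2g_{xy}\tau_{xy}.
\]
These numbers do not depend on the ranking.

(a) Fix $A_1$, and let $A$ consist of its games inside $X\cup Y$. Since the tosses are independent, their mutual informations with $Z(A)$ sum to at most the entropy of $Z(A)$, which is at most $L|X\cup Y|$.

Consider a game $e\in A$ between $x$ and $y$. Its mutual information is the average relative entropy of $Z(A-e)+e_x$ and $Z(A-e)+e_y$ with respect to their even mixture. By Pinsker's inequality, this is at least $\tau_{xy}(A-e)^2/2\ge\tau_{xy}(A_1-e)^2/2$. The event $e\in A_1$ is independent of $A_1-e$, and $\E\,\tau_{xy}(A_1-e)^2\ge\tau_{xy}^2$. Averaging over $A_1$ and summing over ordered pairs gives
\[
\sum_{x,y\in X\cup Y}g_{xy}\tau_{xy}^2\le\frac{4L}{\rho}|X\cup Y|\le\frac{4L^2}{q}\max(|X|,|Y|).
\]
Also $\sum_{x\in X,y\in Y}g_{xy}\le t\min(|X|,|Y|)$. The Cauchy--Schwarz inequality now gives (\ref{sparse}).

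(b) Let $\varphi(A)$ be the sum of $g_{xy}\tau_{xy}(A)$ over the disagreeing pairs, so that $\E\varphi(A_i)\le1/2$. Given the colors, the two standings are $w+\sum_iZ(A_i)$ and $w'+\sum_iZ(A_i)$, where $w,w'$ count the sure wins. The difference $v=w-w'$ is a sum of vectors $\pm(e_x-e_y)$, at most $g_{xy}$ of them for each disagreeing pair. Hence translation by $v$ moves the law $\mu_i$ of $Z(A_i)$ by at most $\varphi(A_i)$ in total variation.

Write $\mu_i=\mu_i'+\mu_i''$ with $\mu_i'(z)=\min\{\mu_i(z),\mu_i(z+v)\}$. The translate of $\mu_i'$ by $v$ is at most $\mu_i$, and $\mu_i''$ has mass at most $\varphi(A_i)$. Expand
\[
\mu_1*\dots*\mu_L=\sum_{i=1}^L\mu_1''*\dots*\mu_{i-1}''*\mu_i'*\mu_{i+1}*\dots*\mu_L\;+\;\mu_1''*\dots*\mu_L''.
\]
After translation by $v$, each of the $L$ summands is at most $\mu_1*\dots*\mu_L$. Averaging over colors gives $P\le LP'+R$, where $R$ has mass at most $\E\prod_i\varphi(A_i)$.

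It remains to bound this average. The bound is an instance of negative association \cite{jp} and can be checked directly. With all other games fixed, adding one game to $A_i$ multiplies $\varphi(A_i)$ by some $1-c_i\in[0,1]$. Since $1-\rho\sum_ic_i\le\prod_i(1-\rho c_i)$, the average cannot decrease if that game joins the sets $A_i$ independently. Doing this for each game in turn gives $\E\prod_i\varphi(A_i)\le\prod_i\E\varphi(A_i)\le2^{-L}$. \hfill$\square$

\medskip
Part (b) extends to adaptive formats. Let $a^{(j)}$ denote the weights of round $j$, which are determined by the earlier standings. Fix two vectors of positions $\theta,\theta'$. Let $f\in[0,1]$ be a function of the first $r$ standings that vanishes unless the pairs on which $\theta,\theta'$ disagree have weight at most $1$ in each of these rounds. Then
\begin{equation}\label{move}
\E_\theta f\le L^r\,\E_{\theta'}f+r2^{-L}.
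\end{equation}
Indeed, whenever a round meets the weight condition, split the law of its standings into $\min(P,LP')$ and a remainder of mass at most $2^{-L}$. The runs that use some remainder have mass at most $r2^{-L}$. The product of the other parts is at most $L^r$ times the law under $\theta'$.

\section{Preliminary rounds}

To follow a competition through many rounds, we count the teams that may have been located accurately. Let $V$ be a set of teams, chosen after the first round, such that only teams of $V$ play later. It may consist of all teams. A \emph{dyadic interval} is an interval $[l2^{-i},(l+1)2^{-i})\subseteq[0,1)$ with $0\le i\le h=\lceil3\log_2N\rceil$.

After $r\ge1$ rounds, a team $x\in V$ is \emph{pinned} in an interval $I$ if
\[
\theta_x\in I\qquad\text{and}\qquad\sum_{z:\,\theta_z\in I}a^{(j)}_{xz}\ge\frac13\quad\text{for some }j\le r.
\]
Let $\mathcal X_r(I)$ be the set of these teams. We call a number $\Phi\ge1$ \emph{admissible after $r$ rounds} if $|V|\le\Phi$ always holds and
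\begin{equation}\label{adm}
\E|\mathcal X_r(I)|\le\Phi\,|I|^2\qquad\text{for every dyadic interval }I.
\end{equation}
The exponent $2$ is what makes the induction close. A team confined to an interval of length $\delta$ gains a factor $1/\delta$ in probability density. Only about $\Phi\delta^2$ teams are so confined, and (\ref{sparse}) involves the square root of this number, so the scale $\delta$ cancels.

\medskip\noindent\textbf{Lemma 2.} \emph{Let $\Phi$ be admissible after $r$ rounds.}

\emph{(a) If no team plays more than $t\ge1$ games in round $r+1$, then $L^{Cr}\sqrt t\,\Phi$ is admissible after $r+1$ rounds.}

\emph{(b) Let $S\subseteq V$ be chosen after round $r$ and have at most $m\ge1$ members. The probability that $S$ contains a team with position below $\varepsilon$ is at most $L^{Cr}\varepsilon\sqrt{m\Phi}$.}

\medskip\noindent\emph{Proof.} (a) Put $f_{xy}=\min\{1,a_{xy}^{(r+1)}\}$ if $a^{(j)}_{xy}<1/3$ for all $j\le r$, and $f_{xy}=0$ otherwise. A team $x$ that first becomes pinned in $I$ in round $r+1$ has $\sum_{y:\theta_y\in I}f_{xy}\ge1/3$. Therefore
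\begin{equation}\label{growth}
\E|\mathcal X_{r+1}(I)|\le\Phi|I|^2+3\int_I\!\int_I\Gamma(u,v)\,du\,dv,\qquad
\Gamma(u,v)=\sum_{x\ne y}\E[f_{xy}\mid\theta_x=u,\theta_y=v].
\end{equation}

Fix $u\ne v$. Let $I_i$ and $J_i$ be the dyadic intervals of length $2^{-i}$ that contain $u$ and $v$. For a given pair $x,y$, define the \emph{depth} of $x$ as the least $i$ such that
\[
\sum_{z\ne x,y:\ \theta_z\in I_i}a^{(j)}_{xz}<\frac13\qquad\text{for all }j\le r.
\]
Define the depth of $y$ in the same way with the intervals $J_i$. Both depths exist unless a third team lies in $I_h\cup J_h$. That event has probability at most $2N^{-2}$, so it contributes at most $2$ to $\Gamma$.

Let $F$ be the event that the depths are $i$ and $l$. It is determined by the standings and the positions of the third teams. On $F$, if $f_{xy}>0$, moving $x$ within $I_i$ and $y$ within $J_l$ reverses pairs of weight less than $1/3+1/3+1/3$ in each of the first $r$ rounds. Apply (\ref{move}) with the third teams fixed, and average over the new positions and over the third teams:
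\begin{equation}\label{spread}
\E[f_{xy}1_F\mid\theta_x=u,\theta_y=v]\le L^r2^{i+l}\,\E\left[f_{xy}1_F1_{\{\theta_x\in I_i,\ \theta_y\in J_l\}}\right]+r2^{-L}.
\end{equation}

Set $X_0=V$ and $X_i=\mathcal X_r(I_{i-1})$ for $i\ge1$, and define $Y_l$ similarly from the intervals $J_l$. By admissibility,
\[
\E|X_i|\le4^{1-i}\Phi,\qquad\E|Y_l|\le4^{1-l}\Phi.
\]
The depths are minimal, and $f_{xy}>0$ implies $x,y\in V$. Hence the integrand on the right of (\ref{spread}) vanishes unless $x\in X_i$ and $y\in Y_l$. These sets do not depend on the pair $x,y$. By (\ref{sparse}) and Cauchy--Schwarz, the sum of (\ref{spread}) over $x,y$ is at most
\[
L^r2^{i+l}\,b\sqrt{\E|X_i|\,\E|Y_l|}+r\le4L^rb\,\Phi+r.
\]
There are $(h+1)^2$ pairs of depths, so $\Gamma\le L^{Cr}\sqrt t\,\Phi$. Now use (\ref{growth}).

(b) Make the same move with one team, summing over all $z\ne x$ in the definition of depth. This gives
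\[
\sum_x\Prob(x\in S\mid\theta_x=u)\le1+\sum_{i=0}^h\left(L^r2^i\,\E|S\cap X_i|+r\right).
\]
Since $|S\cap X_i|\le\sqrt{m|X_i|}$, the right side is at most $L^{Cr}\sqrt{m\Phi}$. Integrate over $u<\varepsilon$. \hfill$\square$

\medskip
For a first application, let $V$ contain all teams, and suppose that no team plays more than $t_j\ge1$ games in round $j$. The first schedule is independent of the positions, so (\ref{sparse}) gives $\E|\mathcal X_1(I)|\le3bN|I|^2$. By Lemma 2(a), $L^{Cr^2}N\sqrt{t_1\cdots t_r}$ is admissible after $r$ rounds. The best team has position below $L/N$ except with probability $e^{-L}$. Lemma 2(b) then yields a square-root law, which assumes neither balance nor elimination.

\medskip\noindent\textbf{Theorem 1.} \emph{Suppose that only standings are observed and that no team plays more than $t_j\ge1$ games in round $j$. A list of at most $m$ teams chosen after $r$ rounds contains the best team with probability at most}
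\begin{equation}
L^{Cr^2}\left(\frac{m\sqrt{t_1t_2\cdots t_r}}{N}\right)^{1/2}.
\end{equation}

For fixed $r$, a reliable shortlist thus needs $N/\sqrt{t_1\cdots t_r}$ names, up to logarithms. To find the best team, some round must allow about $N^{2/r}$ games for a single team.

\section{The opening round}

Theorem 1 concerns the very best team. An organizer who accepts any good team could instead start with a large field and keep a few teams that happen to be well located. To cover this strategy we need a starting value of $\Phi$ that reflects the size of $V$.

\medskip\noindent\textbf{Lemma 3.} \emph{Suppose that the first round involves $N_1$ teams, each playing at most $t\ge1$ games, and that $V$ always has at most $m\ge1$ members. Then both}
\[
L^C\left[m+(N_1t)^{2/3}m^{1/3}\right]\qquad\text{\emph{and}}\qquad L^Cmt^2
\]
\emph{are admissible after one round.}

\medskip\noindent\emph{Proof.} Let $\alpha\le1$ be a power of $1/2$. Call $x$ a \emph{hub} if $d_x=\sum_ya_{xy}$ exceeds $D=1/(16L^2\alpha)$, and \emph{ordinary} otherwise. Let $\Delta$ be the sum of $d_x$ over the hubs. There are at most $\Delta/D$ hubs, so (\ref{sparse}) gives $\Delta\le b\sqrt{N_1\Delta/D}$, and hence $\Delta\le L^CN_1t\alpha$. We will show that
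\begin{equation}\label{open}
\E|\mathcal X_1(I)|\le L^C\left(m/\alpha^2+\Delta\right)|I|^2.
\end{equation}
The first claim follows by taking the largest $\alpha\le\min\{1,(m/N_1t)^{1/3}\}$. For the second, take the largest $\alpha\le1/(32L^2t)$. Then there are no hubs, because $d_x\le2t$.

If $|I|\ge\alpha$, then (\ref{open}) follows from $|V|\le m$. Otherwise, let $U\supset I$ be the dyadic interval of length $\alpha$. Call a pair \emph{heavy} if $a_{xy}\ge L^{-2}$, and \emph{light} otherwise. The heavy pairs among the ordinary teams located in $U$ form a graph, whose components we call \emph{clusters}. We first dispose of two unlikely events.

An ordinary team has at most $1/(16\alpha)$ heavy neighbors. There are at most $4^{L-1}$ rooted plane trees with $L$ vertices. Counting their embeddings shows that a cluster with $L$ or more members exists with probability at most $N4^{1-L}$.

Next, the light weight from an ordinary team to the teams in $U$, multiplied by $L^2$, is a sum of independent terms in $[0,1]$ with mean at most $1/16$. Its exponential has mean at most $2$, so this weight reaches $1/L$ with probability at most $2e^{-L}$.

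Both events are determined by the set of teams in $U$. Even after a union bound over teams, they contribute less than $|I|^2$ to (\ref{open}). We discard them. Every cluster now has fewer than $L$ members, and its total light weight into $U$ is less than $1$.

The expected number of hubs pinned in $I$ is at most $3\Delta|I|^2$. An ordinary team pinned in $I$ must have a heavy neighbor in $I$. At most $L^2\Delta$ heavy pairs involve a hub, so hub neighbors account for at most $L^2\Delta|I|^2$ pinned teams on average. Every other pinned team belongs to a cluster that meets $V$ and has two members in $I$. Call such a cluster \emph{exposed}. It suffices to bound the expected number of exposed clusters.

Condition on the set of teams in $U$ and on the positions of the hubs, and write $\Prob'$ for the conditional law. For a cluster $K$, let $J$ be the largest dyadic interval with $I\subsetneq J\subseteq U$ that contains no hub with a heavy neighbor in $K$. If there is no such interval, put $J=I$. In either case, if $J\ne U$, the dyadic parent of $J$ contains such a hub. We claim that
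\begin{equation}\label{cluster}
\Prob'(K\text{ is exposed})\le L^3\frac{|I|^2}{|J|^2}\,\Prob'(K\text{ meets }V\text{ and has a member in }J)+L^22^{-L}.
\end{equation}

This is trivial if $J=I$. Otherwise, condition further on which members of $K$ lie in $J$, on their order, and on the positions of all other teams. The remaining positions are sorted uniform points of $J$, and two of them fall in $I$ with probability at most $L^2|I|^2/|J|^2$. Any two placements of these points disagree only on pairs that join $K$ to a team in $J$ outside $K$. All these pairs are light, and their total weight is less than $1$. By Lemma 1(b), the probability that $K$ meets $V$ under any one placement is at most $L$ times its average over placements, plus $2^{-L}$. This proves (\ref{cluster}).

At most $m$ clusters meet $V$, so the clusters with $J=U$ contribute at most $L^3m|I|^2/\alpha^2$. For a given $J\ne U$, the probability on the right of (\ref{cluster}) is at most $L|J|/\alpha$. Each cluster with this $J$ requires a heavy pair with a hub in the parent of $J$ and an ordinary team in $U$. The expected number of such pairs is at most $L^2\Delta\cdot2|J|\alpha$. Each of the at most $h$ intervals $J\ne U$ therefore contributes at most $2L^6\Delta|I|^2$. The error terms in (\ref{cluster}) sum to less than $|I|^2$, and (\ref{open}) follows. \hfill$\square$

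\section{Optimal elimination}

\emph{Lower bound.} Consider a balanced format of cost $T$ whose champion has rank at most $n\le N/2$ with probability at least $2/3$. Then $T\ge1$, and we may assume $T\le N^3$. Set $\varepsilon=6n/N$, and call a run \emph{successful} if the champion has position below $\varepsilon$. The $n$th smallest position has mean $n/(N+1)$, so by Markov's inequality success has probability at least $1/2$.

There is a power of two, $m$, such that with probability at least $1/L$ the run is successful and $m/2<|S_1|\le m$. If $|S_1|$ is in this range, put $V=S_1$. Otherwise, abandon the competition and put $V=\emptyset$. Balance gives $N_1t\le2T$ in Lemma 3, and also $m\le4T$. Hence
\[
\Phi_1=L^CT^{2/3}m^{1/3}
\]
is admissible after one round. Lemma 2(b) with $S=V$ gives $1/L\le L^C\varepsilon\sqrt{m\Phi_1}$, and so
\begin{equation}\label{first}
\frac14\le\frac Tm\le L^C(\varepsilon T)^{3/2}.
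\end{equation}
If $k=0$, then $m=1$, and (\ref{first}) already gives $T\ge\varepsilon^{-3}/L^C$.

Let $k\ge1$. In the second round each team plays at most $4T/m$ games. By Lemma 2(a) and (\ref{first}), the number
\[
L^C\sqrt{T/m}\;T^{2/3}m^{1/3}=L^C\,T\,(T/m)^{1/6}\le L^{C}\,T(\varepsilon T)^{1/4}
\]
is admissible after two rounds. Let $\Lambda$ be a sufficiently large power of $L$, with exponent depending only on $q$. In particular, the factors $L^{Cr}$ in Lemma 2 are at most $\Lambda^r$. For $j\ge2$, define
\begin{equation}\label{rec}
\eta_2=(\Lambda\varepsilon T)^{9/4},\qquad\eta_{j+1}=\Lambda^{4j}\eta_j^{3/2},\qquad
\Phi_j=\frac{\eta_j}{\varepsilon^2T},\qquad m_j=\frac{T}{\Lambda^{4j}\eta_j}.
\end{equation}
Then $\Phi_2$ is admissible after two rounds, and $\eta_j\ge1$ by (\ref{first}).

For $j=2,\dots,k+1$, abandon the competition after round $j$ if $|S_j|\le m_j$. If play continues, balance allows each team at most $2T/m_j=2\Lambda^{4j}\eta_j$ games in the next round. By Lemma 2(a) and induction, $\Phi_j$ is admissible after $j$ rounds of this truncated format.

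Apply Lemma 2(b) to the list that equals $S_j$ when we abandon after round $j$ and is empty otherwise. The probability of abandoning a successful run at that point is at most
\[
\Lambda^j\varepsilon\sqrt{m_j\Phi_j}=\Lambda^{-j}.
\]
(If $m_j<1$, the probability is zero.) Since $\sum_{j\ge2}\Lambda^{-j}<1/L$, some successful run is never abandoned. Its last field has one member, so $m_{k+1}<1$, that is,
\[
T<\Lambda^{4(k+1)}\eta_{k+1}.
\]
Raise this inequality to the power $(2/3)^{k+1}$. Using (\ref{rec}), $\sum_{j\ge1}j(2/3)^j=6$ and $j(2/3)^j\le1$, we obtain
\[
T^{(2/3)^{k+1}}\le\Lambda^{21}\varepsilon T.
\]
Since $\gamma_k\le3$, it follows that $T\ge\varepsilon^{-\gamma_k}/\Lambda^{63}$. The logarithmic loss does not grow with $k$.

\medskip
\emph{Upper bound.} The fields below shrink at essentially the rates proposed in \cite{bh}. We use groups, as in Valiant's parallel algorithm for the maximum \cite{valiant}, because they make the error estimate elementary.

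Draw $M_0=\min\{N,\lceil2N/n\rceil\}$ entrants by lot. They include one of the best $n$ teams except with probability at most $e^{-2}$. Put
\[
\lambda=M_0^{(\gamma_k-1)/2},\qquad f_j=2\lambda^{(3/2)^{j-1}},\qquad M_j=\max\{1,\lfloor M_{j-1}/f_j\rfloor\}.
\]
We have $f_1\cdots f_j=2^j\lambda^{2[(3/2)^j-1]}$. This exceeds $M_0$ at $j=k+1$, so $M_{k+1}=1$.

While $M_{j-1}\ge2$, split the field into $M_j$ groups of sizes $g$ or $g+1$, where $g=\lfloor M_{j-1}/M_j\rfloor\in[2,2f_j]$. Every team plays $t=Bjg(g-1)$ games, divided evenly among the other members of its group. Here $B$ is a large integer. One top scorer from each group advances.

Within a group, the expected scores of the strongest and the $(i+1)$st strongest teams differ by at least $(p-q)it/g$. By Hoeffding's inequality, the best entrant is ever eliminated with probability at most
\[
\sum_{i,j\ge1}2\exp\left[-(p-q)^2Bji^2/4\right].
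\]
This is less than $1/6$ for a suitable $B=B(q)$, and $1-e^{-2}-1/6>2/3$. The number of games in round $j$ is at most
\[
\frac{2Bjf_j^2M_0}{f_1\cdots f_{j-1}}=16Bj2^{-j}M_0^{\gamma_k}.
\]
Summing over $j$ completes the proof of (\ref{main}).

\medskip\noindent\textbf{Theorem 2.} \emph{For balanced formats that observe only standings, and for all $k\ge0$ and $1\le n\le N/2$,}
\[
L^{-C}(N/n)^{\gamma_k}\le T_k(N,n)\le C(N/n)^{\gamma_k},
\]
\emph{where $C$ depends only on $q$.}

\medskip
Because the bounds are uniform in $k$, they also give the number of rounds needed for the linear cost envisioned in \cite{bh}. We have $\gamma_k-1=1/[(3/2)^{k+1}-1]$, so $k=\lceil\log_{3/2}\ln N\rceil$ gives $T_k(N,1)=O(N)$. Conversely, $T_k(N,1)=O(N)$ forces $(3/2)^{k+1}\ge\ln N/(C\ln L)$. For balanced formats, the required number of rounds is therefore
\begin{equation}
k=\log_{3/2}\ln N+O(\ln\ln\ln N).
\end{equation}

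\section{Imperfect champions}

The shortened formats of \cite{bh} spend $N^\gamma$ games, with $1\le\gamma\le\gamma_k$, and have a champion of estimated rank $N^\nu$, where $\nu=\gamma-(\gamma-1)(3/2)^{k+1}$. By Theorem 2, the optimal exponent for a balanced format with the same budget is
\begin{equation}
\nu_{\rm opt}=1-\gamma/\gamma_k=(2/3)^{k+1}\,\nu.
\end{equation}
Table I lists some values.

\begin{table}[h]
\begin{tabular}{|c|c|c|c|c|}
\hline
$k$&0&1&2&3\\
\hline
$\gamma$&2&3/2&9/7&27/23\\
$\nu$&1/2&3/8&9/28&27/92\\
$\nu_{\rm opt}$&1/3&1/6&2/21&4/69\\
\hline
\end{tabular}
\caption{The cost exponent $\gamma$ and rank exponent $\nu$ found in \cite{bh} when the final is a single round robin, and the optimal rank exponent at the same cost.}
\end{table}

This gain comes from a lottery that may exclude most teams before they play. Can the rank $N/\sqrt t$ be beaten in a single round in which everyone takes part? Lemma 3 with $m=1$ shows that $L^C\min\{(Nt)^{2/3},t^2\}$ is admissible. By Lemma 2(b) with $\varepsilon=6n/N$, obtaining rank at most $n$ with probability $2/3$ then requires $n\ge n_t/L^C$, with $n_t$ as in (\ref{nt}). We now attain this bound. The idea is to judge a few contenders through the records of their opponents.

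\medskip
\emph{The schedule.} Let $1\le t\le N^2$, and let $s$ be the largest even integer not exceeding $\min\{t,(Nt)^{1/3}\}/L^6$. If $s<L^5$, then $L^Cn_t\ge N$ and no games are needed. Otherwise, set
\[
d=\lfloor N/4s\rfloor,\qquad c=\lceil Ls/d\rceil,\qquad g=cL^4,\qquad t'=sg.
\]
Since $c\le1+8Ls^2/N$ and $L^5\le s\le N/L^6$, we have
\begin{equation}\label{par}
c\le\frac{s}{2L^4},\qquad t'\le L^4s+\frac{8L^5s^3}{N}\le t.
\end{equation}

Form $d$ divisions. Each has $c$ \emph{contenders}, $s$ \emph{testers}, and one \emph{partner} for each tester. A tester plays $g$ games against each contender in its division and $t'-cg$ games against its partner. The partners in a division are paired off, and each pair plays $cg$ games. The divisions use at most $3N/4$ teams. The other teams are arranged in a cycle and play $t'/2$ games against each neighbor. Every team thus plays exactly $t'$ games.

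\medskip
\emph{The decision.} Add the scores of a tester and its partner, and subtract their $t'-cg$ mutual games. What remains is their number of wins in $2cg$ other games. Say that the tester \emph{objects} if it is stronger than every contender in its division and its partner is the stronger of its pair. The remainder has mean $2cgp$ if the tester objects, and mean at most $2cgp-(p-q)g$ otherwise. A threshold halfway between these values errs with probability at most $\exp[-(p-q)^2L^4/4]$. With probability $1-o(1)$, the standings therefore reveal exactly which testers object.

The organizer picks any division without an objection and crowns its highest-scoring contender. If there is no such division, the choice is arbitrary.

\medskip
\emph{The champion.} Put $\varepsilon=L/s$ and $\beta=1/(cL^3)$. By (\ref{par}), $\beta\ge2\varepsilon$. Each of the following four statements holds with probability $1-o(1)$.

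First, a division without an objection exists. Indeed, the best of the $dc\ge Ls$ contenders is stronger than the $s$ testers of its division except with probability at most $1/L$.

Second, every division without an objection has a contender below $\varepsilon$. In each division, $s/2$ testers have a partner that is the stronger of its pair. One of them lies below $\varepsilon$ except with probability at most $e^{-L/2}$, and it objects unless some contender is stronger still.

Third, no division has one contender below $\varepsilon$ and another below $\beta$. The expected number of such pairs is $dc(c-1)\varepsilon\beta\le1/L$.

Fourth, every division has at least $s\beta/4$ testers between $\varepsilon$ and $\beta$. Their expected number is at least $s\beta/2\ge L$, so by the Chernoff bound a given division fails with probability at most $e^{-L/8}$.

The chosen division thus has a contender below $\varepsilon$ whose expected score exceeds those of its fellow contenders by at least $(p-q)t'\beta/4$. By (\ref{par}), $t'\beta^2=s/(cL^2)\ge2L^2$. Hoeffding's inequality shows that, with probability $1-o(1)$, every contender in the league scores within less than half this margin of its mean. The champion then lies below $\varepsilon$. By Markov's inequality, at most $LN\varepsilon=L^2N/s$ teams lie below $\varepsilon$, except with probability at most $1/L$. We have proved the following.

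\medskip\noindent\textbf{Theorem 3.} \emph{Let $1\le t\le N^2$ and $n_t=\max\{N/t,(N^2/t)^{1/3}\}$. There is a single round in which all $N$ teams play the same number of games, at most $t$, and whose standings yield a champion of rank at most $L^Cn_t$ with probability at least $2/3$. No single round with at most $t$ games per team, judged by its standings, achieves a rank below $n_t/L^C$ with that probability.}

\medskip
For $t=N^\sigma$ with $0<\sigma<2$, this beats $N/\sqrt t$ by a power of $N$. There is no conflict with Theorem 1. The schedule finds an excellent team, but the best team is usually not among its contenders.

\section{Conclusions}

When an organizer relies on standings and gives the surviving teams equal numbers of games, the exponents of Ben-Naim and Hengartner for finding the best team are optimal for every number of preliminary rounds. Seeding, special pairings and elaborate ranking rules save at most logarithmic factors, and a linear number of games requires about $\log_{3/2}\ln N$ rounds. Their estimates for imperfect champions can be improved by a power of $N$, and Theorems 2 and 3 give the optimal exponents.

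We have not determined whether the logarithmic gap in Theorem 2 can be closed. The contributions of all scales are equal in the proof of Lemma 2, so removing the gap requires a finer argument. It would also be interesting to extend Theorem 3 to several rounds with a prescribed limit on the number of games per team in each.

\begin{thebibliography}{99}
\bibitem{bh} E.~Ben-Naim and N.~W.~Hengartner, \emph{How to choose a champion}, arXiv:physics/0612217; Phys. Rev. E {\bf 76}, 026106 (2007).
\bibitem{bhrv} E.~Ben-Naim, N.~W.~Hengartner, S.~Redner, and F.~Vazquez, \emph{Randomness in competitions}, arXiv:1209.4724.
\bibitem{lmz} P.~Laureti, J.~Mathiesen, and Y.-C.~Zhang, \emph{Selection by pairwise comparisons with limited resources}, arXiv:cond-mat/0403270.
\bibitem{frpu} U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal, \emph{Computing with noisy information}, SIAM J. Comput. {\bf 23}, 1001 (1994).
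\bibitem{valiant} L.~G.~Valiant, \emph{Parallelism in comparison problems}, SIAM J. Comput. {\bf 4}, 348 (1975).
\bibitem{bmw} M.~Braverman, J.~Mao, and S.~M.~Weinberg, \emph{Parallel algorithms for select and partition with noisy comparisons}, Proc. STOC (2016), p.~851.
\bibitem{bmp} M.~Braverman, J.~Mao, and Y.~Peres, \emph{Sorted top-$k$ in rounds}, Proc. COLT (2019); arXiv:1906.05208.
\bibitem{cmm} V.~Cohen-Addad, F.~Mallmann-Trenn, and C.~Mathieu, \emph{Instance-optimality in the noisy value- and comparison-model}, arXiv:1806.08182.
\bibitem{sw} N.~B.~Shah and M.~J.~Wainwright, \emph{Simple, robust and optimal ranking from pairwise comparisons}, arXiv:1512.08949.
\bibitem{aaak} A.~Agarwal, S.~Agarwal, S.~Assadi, and S.~Khanna, \emph{Learning with limited rounds of adaptivity}, Proc. COLT (2017), p.~39.
\bibitem{dp} C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, and M.~Naor, \emph{Our data, ourselves: privacy via distributed noise generation}, Proc. EUROCRYPT (2006), p.~486.
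\bibitem{jp} K.~Joag-Dev and F.~Proschan, \emph{Negative association of random variables with applications}, Ann. Statist. {\bf 11}, 286 (1983).
\end{thebibliography}
\end{document}
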